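# On the Minimum Layout Area of Capacity-Approaching Tanner Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least area of a planar circuit that directly implements the Tanner graph of a capacity-approaching code is determined up to a constant factor. The channel is any binary-input memoryless symmetric channel of capacity $0<C<1$. Error probability is measured under maximum-likelihood decoding, and circuits are *non-split*, meaning that no wire crosses the subcircuit of a node. For rate at least $(1-1/\chi)C$ with $\chi$ large, block error probability at most $P\le 1/4$, and block length $n$ at least a constant times $\chi^2\ln(1/P)$, the least area is $\Theta(n\ln^3\chi+n\ln(n/P))$. The new part is the upper bound. It shows that the $\Omega(\chi^2\ln^3\chi)$ lower bound of Blake and Kschischang is tight in this setting, and that the area costs of rate and reliability add rather than multiply. The same construction attains the channel dispersion in area $O(n\ln^3 n)$, whereas Tanner graphs from the uniform configuration model need area $\Omega(n^2)$. No claim is made about the performance of belief propagation on these graphs.

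## I. Introduction

A low-density parity-check (LDPC) decoder [4] is often built by laying out the Tanner graph of its code in wires. In Thompson's model [3], the area of this layout fixes the energy spent in each clock cycle. Blake and Kschischang [1] gave two lower bounds on that area. Almost every capacity-approaching Tanner graph from the uniform configuration model needs area $\Omega(n^2)$. Every capacity-approaching Tanner graph needs area $\Omega(n\ln^2\chi)$, where $\chi=(1-R/C)^{-1}$ is the reciprocal gap to capacity. The journal version [2] raises the exponent of the logarithm to 3 for non-split circuits.

Since $n$ must be of order at least $\chi^2$, the two bounds are far apart. Per bit, the first is polynomial in $\chi$ and the second is polylogarithmic. It is suggested in [1] that codes with spatially restricted edges might escape the first bound, but their performance and the block length they would need are left open.

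This paper finds how far the bound for all graphs can be improved. Fix a binary-input memoryless symmetric channel with $0<C<1$, and ask for maximum-likelihood (ML) block error probability at most $P\le1/4$. For large $\chi$, and for $n$ at least a constant times $\chi^2\ln(1/P)$, we show that the least area of a non-split circuit is
$$\Theta\big(n\ln^3\chi+n\ln(n/P)\big).$$
These are the block lengths that unstructured random codes need, up to the constant. The bounds of [1], [2] use only the graph and the existence of some good decoder. Any stronger bound must therefore use properties of a particular decoding algorithm, or further restrictions on the graph.

The construction has two scales. Almost all edges lie in dense *clusters* of about $\ln\chi$ bits. They supply the check degrees that capacity requires, at an area of about $\ln^3\chi$ per bit. A bounded number of further edges per bit reach across larger *tiles*. They let a region with too much noise use the spare checks of its neighbors, and they supply the reliability. Because they are so few, their area is not multiplied by the check degree.

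Section II reviews earlier work, and Section III gives definitions and lemmas. Section IV states the main theorem and analyzes the construction. Section V derives the upper bounds, and Section VI proves the matching lower bound. Three lemmas are proved in the appendices.

## II. Background

### A. Related Work on LDPC Scaling Rules

Gallager [4], and in greater generality Sason and Urbanke [5], showed that the average check degree must grow as $\ln\chi$, even under ML decoding. Ganesan *et al.* [6] used crossing numbers to bound the wiring area of regular LDPC decoders. The closest result to ours is the $\Omega(\chi^2\ln^3\chi)$ bound of [2].

Lower bounds in terms of error probability follow by cutting a circuit into small pieces, as in Grover *et al.* [7] and Blake and Kschischang [8]. Bravyi, Poulin and Terhal [9] used a similar dissection to find short codewords in planar codes. Section VI adapts these known arguments to our setting, and we claim no new idea there.

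The upper bounds that we know are much larger. The general placement of [10] has area quadratic in the number of edges, which is at least of order $\chi^2$ per bit even for the shortest codes. Blake [11] recently matched the reliability bounds of [8] up to polylogarithmic factors, using expander codes routed on a mesh. The gap to capacity is not a parameter of that result.

### B. Related Work on Planar Fluctuations

Joining neighboring blocks by random edges is the idea of spatial coupling [12]. In the plane, the noise in a region fluctuates by an amount comparable to its perimeter. This is the marginal case in the argument of Imry and Ma [13]. Gullans *et al.* [14] applied that argument heuristically to the erasure thresholds of shallow random quantum circuits. The precise estimate that we need goes back to Leighton and Shor [15], and we use it in the form given by Ding and Wirth [16]. Our union bound over regions is a Peierls argument.

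## III. Definitions and Main Lemmas

### A. Channel and Codes

Throughout, the channel is a fixed binary-input memoryless symmetric channel with capacity $0<C<1$, and $\theta=1-C$. The symbol $\log$ has base 2, and $h_2$ is the binary entropy function. Positive constants depend only on the channel. The unnumbered constants $c$ and $K$ may change from line to line.

A Tanner graph $\mathcal T$ is the bipartite graph of a binary parity-check matrix with $n$ columns, all of which are transmitted. We write $P_e(\mathcal T)$ for the ML block error probability of its code. By symmetry we may assume that the zero word is sent. For the output $Y_v$ of bit $v$, put
$$\Lambda_v=\frac{W(Y_v|1)}{W(Y_v|0)},\qquad h_v=\log(1+\Lambda_v),\qquad I_n=\sum_{v=1}^n(1-h_v),$$
where $W$ is the transition density. Thus $I_n$ is the information density. The $h_v$ are independent and nonnegative, with mean $\theta$. Since $\mathbb E\Lambda_v\le1$, we have $\mathbb E2^{h_v}\le2$. Hence there is a constant $K_0\ge1$ with
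$$\mathbb E\,2^{s(h_v-\theta)}\le 2^{K_0s^2}\qquad(|s|\le1/2).\tag{1}$$

For a word $x$, let $\Lambda^x=\prod_{v:x_v=1}\Lambda_v$. Let $F$ be the event that $\Lambda^x\ge1$ for some nonzero codeword $x$. Then
$$\tfrac12\Pr(F)\le P_e(\mathcal T)\le\Pr(F).\tag{2}$$
For the left inequality, suppose that $F$ occurs and the decision is correct. Then another codeword is at least as likely as the decision. So this event has probability at most $P_e(\mathcal T)$.

### B. Circuit Model

We use the model of [1], [3] with unit wire width. Each square of a planar grid is empty or holds a computational node, a piece of wire, or a crossing of two wires. At most one wire passes through each side of a square. The *area* is the number of occupied squares.

**Definition 1.** A circuit *directly implements* $\mathcal T$ if the vertices of $\mathcal T$ are assigned disjoint connected subcircuits, and each edge is assigned its own wire joining the subcircuits of its ends. The implementation is *non-split* if no wire inside the subcircuit of a vertex takes part in a crossing.

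The term non-split comes from [2]. It expresses the picture in [1] of nodes as black boxes joined by wires.

**Definition 2.** $A^*(n,\chi,P)$ is the least area of a non-split implementation of any Tanner graph with $n$ variable nodes, rate at least $(1-1/\chi)C$, and $P_e\le P$.

### C. Lemmas

Let $\mathcal G=\{1,\dots,L\}^2$. For $S\subseteq\mathcal G$, let $|\partial S|$ count the adjacent pairs of $\mathbb Z^2$ with exactly one member in $S$. Let $e(S)$ count those pairs that lie inside $\mathcal G$. Note that $e(S)=e(\mathcal G\setminus S)$.

**Lemma 1.** *Let $S\subseteq\mathcal G$.*

*(a) $|\partial S|\ge4\sqrt{|S|}$.*

*(b) If $|S|\le L^2/2$, then $|\partial S|\le9e(S)$.*

*(c) For each integer $\ell\ge1$, there is a partition of $\mathcal G$ into rectangles $Q$ with sides at most $\ell$ such that $\sum_Q|\partial(S\cap Q)|\le|\partial S|+4|S|/\ell$.*

*Proof.* (a) If $S$ meets $i$ rows and $j$ columns, then $|\partial S|\ge2i+2j\ge4\sqrt{ij}$.

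(b) Suppose first that $S$ contains no full row or column. Each row or column meeting $S$ contributes at least 1 to $e(S)$, and at most 2 to $|\partial S|-e(S)$. Suppose instead that $S$ contains a full row. At most half of the columns are full, so $e(S)\ge L/2$, while $|\partial S|-e(S)\le4L$. A full column is treated in the same way.

(c) Use a grid of $\ell\times\ell$ squares with a uniformly random offset. Each of the at most $2|S|$ adjacent pairs inside $S$ is separated with probability $1/\ell$, and then adds 2 to the sum. ∎

**Lemma 2.** *Let $Q\subset\mathbb Z^2$ be a rectangle with sides at most $\ell$, where $\ell\ge2$. Let $(Z_u)_{u\in Q}$ be independent and centered, with $\Pr(|Z_u|>z)\le2e^{-z^2/\sigma^2}$ for all $z\ge0$. For each $y\ge0$, with probability at least $1-2e^{-y^2}$,*
$$\Big|\sum_{u\in S}Z_u\Big|\le K\sigma\big((\ln\ell)^{3/4}+y\big)|\partial S|\quad\text{for all }S\subseteq Q.$$

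*Proof.* This combines two published results. Let $g$ be a standard Gaussian vector indexed by $Q$.

First, the maximum of $|\sum_{u\in S}g_u|/|\partial S|$ over connected $S\subseteq Q$ has expectation at most $K(\ln\ell)^{3/4}$ [16, Prop. 2.2 and (11)]. The boundaries of the components of a set add, so the maximum over all nonempty $S$ is the same.

Second, Talagrand's comparison inequality [17, Thms. 8.5.5 and 8.6.1] says that for any finite $T\subset\mathbb R^Q$, with probability at least $1-2e^{-y^2}$,
$$\max_{t\in T}|\langle Z,t\rangle|\le K\sigma\Big(\mathbb E\max_{t\in T}|\langle g,t\rangle|+y\max_{t\in T}\|t\|_2\Big).$$
Apply it to the vectors $\mathbf 1_S/|\partial S|$, which have norm at most $1/4$ by Lemma 1(a). ∎

**Lemma 3** (Crossing lemma [18], [19]). *Every plane drawing of a simple graph with $N$ vertices and $E\ge4N$ edges has at least $E^3/(64N^2)$ crossings.*

## IV. Main Theorem

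**Theorem 1.** *There is a constant $K$ such that, whenever $\chi\ge K$, $0<P\le1/4$ and $n\ge K\chi^2\ln(1/P)$,*
$$K^{-1}n\big(\ln^3\chi+\ln(n/P)\big)\le A^*(n,\chi,P)\le Kn\big(\ln^3\chi+\ln(n/P)\big).$$

The upper bound will follow from a more precise statement.

**Theorem 2.** *There are constants $\varepsilon_0$ and $K$ with the following property. Let $\chi\ge2$ and $0<P\le1/4$, and put*
$$\mu=(\ln\chi)^{3/2}+\ln(n/P).$$
*Suppose that $n\ge K\mu$, and that the integer $k$ satisfies $|k/n-C|\le\varepsilon_0$. Then some Tanner graph $\mathcal T$ with $n$ variable nodes, $n-k$ check nodes and at most $Kn\ln\chi$ edges satisfies*
$$P_e(\mathcal T)\le P+\Pr\big(I_n<k+n/\chi+K\mu\big)$$
*and has a non-split implementation of area at most $Kn(\ln^3\chi+\ln(n/P))$.*

*Remark 1.* Shannon's bound for unstructured random codes is $P+\Pr(I_n<k+\log(1/P))$. Theorem 2 recovers it with a penalty of order $n/\chi+\mu$ bits, where $\chi$ is a free design parameter.

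### A. The Ensemble

Put $b=\theta/4$ and $\gamma=b^2/320$. Choose $\delta\in(0,1/2)$ with $2h_2(\delta)\le b\gamma/2$, and put
$$\kappa=b\delta/10,\qquad\zeta=\kappa/400,\qquad\varepsilon_0=\min(\kappa/16,\,C/2).$$
Next choose a large constant $K_1$, then a much larger $K_2$, and finally $K$. Define
$$m=\lceil K_1\ln\chi\rceil,\quad q=\lceil K_2\mu/m\rceil,\quad M=qm,\quad L=\lfloor\sqrt{n/M}\rfloor,\quad\ell=\lceil\chi\rceil.$$
Then $K_2\mu\le M\le2K_2\mu$ and $L\ge3$, so $L^2M\le n\le2L^2M$.

Divide the bits into $qL^2$ consecutive intervals, called *clusters*, each with between $m$ and $2m$ bits. Group each $q$ consecutive clusters into a *tile*. Identify the tiles, row by row, with the points of $\mathcal G$. A tile has between $M$ and $2M$ bits.

Let $\theta'=(n-k)/n$. The cluster $B=\{i+1,\dots,j\}$ receives $r_B=\lfloor\theta'j\rfloor-\lfloor\theta'i\rfloor$ checks, so there are $n-k$ checks in all. For large $m$,
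$$r_B\le2m,\qquad\big|\theta|B|-r_B\big|\le\kappa m/4.\tag{3}$$
Divide the checks of each cluster as evenly as possible into *inner* and *outer* checks. There are at least $bm$ of each kind.

Choose edges independently as follows, and reduce their multiplicities modulo 2 to obtain a matrix $H$.

1. Each check is joined to each bit of its own cluster with probability $1/2$.
2. Each bit is joined to four inner checks of its own tile, drawn uniformly with replacement.
3. Each outer check draws one of the offsets $(0,0),(\pm1,0),(0,\pm1)$ uniformly. If its tile plus this offset is a tile, the check is joined to a uniformly random bit of that tile.

Edges of the first kind are *short*, and the others are *long*. There are at most $2mn+5n$ edges.

The inner checks of a tile $u$ involve only bits of $u$. Let $G_u$ be the event that every nonzero word on $u$ satisfying these checks has weight greater than $\delta M$.

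**Lemma 4.** *There is a constant $c_1$ such that $\Pr(G_u)\ge1-2^{-c_1m}$.*

**Lemma 5.** *For every outcome of the random choices, the Tanner graph of $H$ has a non-split implementation of area $O(n(m^3+M))$.*

These lemmas are proved in Appendices A and B. From now on, $H$ is drawn conditionally on all the events $G_u$. The inner rows of different tiles, and the individual outer rows, remain mutually independent.

### B. The Noise

For a cluster $B$, define
$$\xi(B)=\sum_{v\in B}(h_v-\theta),\qquad\phi(B)=\sum_{v\in B}h_v-r_B,\qquad d(B)=\log\big(1+2^{-\phi(B)-\kappa m}\big).$$
Here $\phi(B)$ is the excess of the cluster's uncertainty over its number of checks. The correction $d(B)\ge0$ is defined so that
$$2^{\phi(B)}+2^{-\kappa m}=2^{\phi(B)+d(B)}.\tag{4}$$

For a set $S$ of tiles, let $\xi(S)$, $\phi(S)$, $r(S)$ and $n(S)$ be the sums of $\xi(B)$, $\phi(B)$, $r_B$ and $|B|$ over the clusters in $S$. Also let
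$$d(S)=\sum_{B\text{ in }S}d(B)+\sum_{u\in S}\log\frac1{\Pr(G_u)}.$$
Note that $\phi(\mathcal G)=k-I_n$.

**Lemma 6.** *With probability at least $1-P/2$ over the channel, every rectangle $Q\subseteq\mathcal G$ with sides at most $\ell$ satisfies*
$$d(Q)\le\zeta M,\qquad|\xi(S)|\le\zeta M|\partial S|\quad\text{for all }S\subseteq Q.$$

The proof is in Appendix C.

### C. Proof of Theorem 2

The area bound is Lemma 5. For the error bound, we first fix the channel output and average over $H$.

*Step 1: reduction to sets of tiles.* Fix a word $x\ne0$, and let $S$ be the set of tiles on which it is nonzero. If $x$ has weight at most $\delta M$ on some tile of $S$, then it is not a codeword. Otherwise we use three observations.

- Before conditioning, the checks of clusters on which $x\neq0$ take independent uniform values, because of their short edges.
- Conditioning increases the probability that the inner checks of a tile $u\in S$ are satisfied by a factor of at most $1/\Pr(G_u)$. The inner checks of all other tiles are satisfied automatically.
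- Suppose that $x$ vanishes on a cluster whose tile is in $S$ or adjacent to $S$. Each outer check of that cluster is violated with probability at least $\frac15\cdot\frac{\delta M}{2M}$. All are satisfied with probability at most $(1-\delta/10)^{bm}\le2^{-\kappa m}$.

At least $e(S)/4$ tiles outside $S$ are adjacent to $S$, and each contributes a factor $2^{-\kappa M}$. Therefore
$$\Pr(Hx=0)\le2^{-\kappa Me(S)/4}\prod_{u\in S}\frac1{\Pr(G_u)}\prod_{\substack{B\text{ in }S\\x_B\ne0}}2^{-r_B}\prod_{\substack{B\text{ in }S\\x_B=0}}2^{-\kappa m}.$$
The sum of $\Lambda^{x_B}$ over all words on $B$ is $\prod_{v\in B}(1+\Lambda_v)=2^{\phi(B)+r_B}$. Summing cluster by cluster and using (4) gives
$$\Pr(F\mid Y)\le\sum_{x\ne0}\Lambda^x\Pr(Hx=0)\le\sum_{\emptyset\ne S\subseteq\mathcal G}2^{\phi(S)+d(S)-\kappa Me(S)/4}.\tag{5}$$

*Step 2: bounding the exponent.* Assume that the conclusion of Lemma 6 holds, and that
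$$\phi(\mathcal G)\le-n/\chi-M.\tag{6}$$
By Lemma 1(c), every $S\subseteq\mathcal G$ satisfies
$$\max\big(|\xi(S)|,\,d(S)\big)\le\zeta M\big(|\partial S|+4|S|/\ell\big).\tag{7}$$
Covering $\mathcal G$ with $\lceil L/\ell\rceil^2$ rectangles also gives
$$d(\mathcal G)\le\zeta M(2+2L^2/\ell^2).\tag{8}$$
Since $ML^2\le n$ and $\ell\ge\chi$, inequalities (6) and (8) imply
$$\phi(\mathcal G)+d(\mathcal G)\le-M/2.\tag{9}$$

Now let $S\ne\emptyset,\mathcal G$. Let $S_0$ be the smaller of $S$ and its complement, taking $S_0=S$ in a tie. Define
$$\Delta(S)=\phi(S)-\frac{n(S)}n\phi(\mathcal G)=\xi(S)-\frac{n(S)}n\xi(\mathcal G)-\big(r(S)-\theta'n(S)\big).$$
Complementation changes only the sign of $\Delta$, so it suffices to bound the three terms for $S_0$.

The first term is bounded by (7). For the second, Lemma 1(a) gives
$$\frac{n(S_0)}n\le\frac{2|S_0|}{L^2}\le\frac{|\partial S_0|}{2L},$$
and (7) gives $|\xi(\mathcal G)|\le\zeta M(4L+4L^2/\ell)$. For the third, each maximal horizontal run of tiles is an interval of bits and contributes a rounding error of less than 1. There are at most $|\partial S_0|$ such runs. Altogether,
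$$|\Delta(S)|\le(3\zeta M+1)|\partial S_0|+12\zeta M|S_0|/\ell.$$

We also have $d(S)\le\zeta M(|\partial S_0|+4|S|/\ell)$. If $S=S_0$, this is (7). Otherwise it follows from (8), because $d(S)\le d(\mathcal G)$, $|S|\ge L^2/2$ and $|\partial S_0|\ge2$. Lemma 1(b) now yields
$$\phi(S)+d(S)\le\frac{n(S)}n\phi(\mathcal G)+\frac{16\zeta M|S|}\ell+9(4\zeta M+1)e(S).$$
By (6), the first term on the right is at most $-M|S|/\ell$, so it outweighs the second. Since $\zeta=\kappa/400$ and $M$ is large,
$$\phi(S)+d(S)\le\kappa Me(S)/8.\tag{10}$$

*Step 3: summation.* The adjacent pairs counted by $e(S)$ determine $S$ up to complementation, and $\mathcal G$ has at most $2n$ adjacent pairs. Inserting (9) and (10) into (5) gives
$$\Pr(F\mid Y)\le2^{-M/2}+2\Big[\big(1+2^{-\kappa M/8}\big)^{2n}-1\Big]\le P/2,$$
because $M\ge K_2\ln(n/P)$.

The assumptions of Step 2 fail with probability at most $P/2+\Pr(I_n<k+n/\chi+M)$. By (2), the average of $P_e$ over $H$ satisfies the bound of the theorem. Hence some $H$ satisfies it. ∎

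## V. Upper Bounds for Capacity-Approaching LDPC Circuits

*Proof of the upper bound in Theorem 1.* Take $k=\lceil nC(1-1/\chi)\rceil$. Apply Theorem 2 with $4\chi/C$ in place of $\chi$ and $P/2$ in place of $P$.

The hypotheses give $\chi\le\sqrt n$, $n/\chi\ge\sqrt n$ and $n/\chi\ge K\chi\ln(1/P)$. So $\mu$ is an arbitrarily small multiple of $n/\chi$ once the constant in Theorem 1 is large. The threshold for $I_n$ in Theorem 2 is then at most $nC-nC/(2\chi)$. By (1) and the Chernoff bound, $I_n$ falls below this value with probability at most $e^{-cn/\chi^2}\le P/2$. ∎

For fixed $P$ and $n$ a large multiple of $\chi^2$, the area is $O(\chi^2\ln^3\chi)$, which matches the bound of [2]. In fact, the small area costs nothing in the second-order term of the rate. Let $V=\operatorname{Var}h_v$ be the channel dispersion, which is positive because $0<C<1$. Let $\Phi$ be the standard normal distribution function.

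**Corollary 1.** *Fix $P\in(0,1)$. For all large $n$, there is a Tanner graph with $P_e\le P$ that has a non-split implementation of area $O(n\ln^3n)$ and whose code has dimension at least*
$$nC+\sqrt{nV}\,\Phi^{-1}(P)-O(\ln^{3/2}n),$$
*where the last constant may depend on $P$.*

*Proof.* Apply Theorem 2 with $\chi=n$ and with $1/n$ in place of $P$. Then estimate the distribution of $I_n$ by the Berry–Esseen theorem. ∎

For channels with finitely many outputs, no code improves the first two terms [20]. If capacity is approached more slowly, the area is smaller still.

**Corollary 2.** *There are Tanner graphs with rate tending to $C$ and $P_e\le1/n$ that have non-split implementations of area $O(n\ln n)$.*

*Proof.* Take $\chi=\exp((\ln n)^{1/3})$ and $P=1/n$ in Theorem 1. ∎

Thus the form $\Omega(n\log^2n)$, in which [1] also states its bound, does not hold for the area of every capacity-approaching sequence. It needs an assumption on how fast $\chi$ grows with $n$.

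### A. Applicability of the Result

The non-split condition is needed for the lower bound. Appendix B shows that the graphs of Theorem 2 have area $O(n\mu)$ when node subcircuits may be crossed. For fixed $P$ and $n$ of order $\chi^2$, this is $O(n\ln^{3/2}\chi)$. So even the exponent 2 of [1] requires some restriction on splitting.

### B. Limitations of the Result

Our codes are analyzed under ML decoding. Their clusters contain many short cycles, and we do not claim that belief propagation decodes them near capacity. We bound area, and hence energy per clock cycle, but not the number of cycles needed to decode. The construction is random, and its constants are large.

## VI. Bounds for All LDPC Decoder Circuits

The next theorem completes the proof of Theorem 1.

**Theorem 3.** *Let $\chi\ge K$, $n\ge\chi^2$ and $0<P\le1/4$. Suppose that $\mathcal T$ has $n$ variable nodes, rate at least $(1-1/\chi)C$, and $P_e\le P$. Then every non-split implementation of $\mathcal T$ has area $A\ge cn(\ln^3\chi+\ln(n/P))$.*

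*Proof.* Let $X$ be a uniformly random codeword and $Y$ the channel output. We bound $A$ by each of the two terms separately.

*Step 1: the equivocation is small.* Let $J=\log\sum_x\Lambda^x$, where the sum is over codewords. This is minus the logarithm of the posterior probability of the transmitted word, so $\mathbb EJ=H(X|Y)$.

Define $J_v$ in the same way, with the sum restricted to $x_v=0$. It does not depend on $Y_v$. The difference $J-J_v\ge0$ is minus the logarithm of the posterior probability of the transmitted bit $v$. It therefore exceeds $y$ with probability at most $2^{1-y}$. The Efron–Stein inequality gives
$$\operatorname{Var}J\le\sum_v\mathbb E(J-J_v)^2\le Kn.$$
A correct decision with $J>2$ has probability at most $1/4$, so $\Pr(J\le2)\ge1/2$. By Chebyshev's inequality,
$$H(X|Y)\le K\sqrt n\le Kn/\chi.$$

*Step 2: there are many edges.* We follow [4], [5]. Choose a basis among the checks, consisting of $r$ checks with degrees $d_1,\dots,d_r$. Then $r\le n\theta+n/\chi$.

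Send a uniform word $X'\in\{0,1\}^n$, with output $Y'$ and syndrome $(\sigma_1,\dots,\sigma_r)$. Every coset has the same equivocation, so
$$n\theta-H(X|Y)=H(\sigma_1,\dots,\sigma_r|Y')\le\sum_jH(\sigma_j|Y').$$
Let $\beta\in(0,1)$ be the mean square of $\Pr(X'_v=0|Y'_v)-\Pr(X'_v=1|Y'_v)$. These biases are independent and multiply under addition modulo 2. The inequality $h_2((1-t)/2)\le1-t^2/(2\ln2)$ therefore gives $H(\sigma_j|Y')\le1-\beta^{d_j}/(2\ln2)$.

It follows that $r\ge n\theta/2$ and $\sum_j\beta^{d_j}\le Kn/\chi$. By convexity, $\sum_jd_j\ge cn\ln\chi$.

*Step 3: there are many crossings.* Contract the subcircuit of each vertex to a point. Because the implementation is non-split, this gives a drawing of $\mathcal T$ with at most $A$ crossings. Apply Lemma 3 to the subgraph of Step 2, which has at most $2n$ vertices. We obtain $A\ge cn\ln^3\chi$.

*Step 4: cutting the circuit.* Let $a=A/n\ge1$, $D=\lceil16a/C\rceil$ and $s=\lceil8(D+1)/C\rceil$. Mark one computational node in the subcircuit of each variable.

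For some offset, a grid of $D\times D$ cells separates at most $2A/D$ adjacent pairs of occupied squares. List the squares of each cell column by column, and cut the list after every $s$th mark. Each such cut separates at most $D+1$ further pairs. The circuit is now divided into pieces with at most $s$ marks each. The number of separated pairs is at most
$$2A/D+(D+1)n/s\le Cn/4.$$

We impose additional linear constraints on the code. If the subcircuit of a variable, together with the wires of its edges, does not lie in one piece, set that variable to zero. Every other variable lies in one piece, which is met by the subcircuits of all its checks. If the subcircuit of a check meets $j\ge2$ pieces, require its partial sum in each piece to vanish. This takes $j-1$ new constraints.

By connectedness, each new constraint can be charged to a different separated pair. The resulting subcode has dimension at least $Cn/2-Cn/4$, and it is a direct sum over the pieces. Hence there are at least $Cn/(4s)$ nonzero codewords with disjoint supports, each of weight at most $s$.

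Let $p=\Pr(\Lambda_v\ge1)$, which is positive because $C<1$. Each of these codewords has $\Lambda^x\ge1$ with probability at least $p^s$, independently of the others. By (2),
$$1-(1-p^s)^{Cn/(4s)}\le2P\le\tfrac12,$$
and so $p^sCn/(4s)\le4P$. Therefore
$$\ln(n/P)\le s\ln(1/p)+\ln(16s/C)\le Ka.$$
Together with Step 3, this proves the theorem. ∎

## VII. Conclusion

Under ML decoding, and in the range of Theorem 1, the least area of a non-split implementation is now known up to a constant factor. Table I compares the results.

| Tanner graphs | Area |
|---|---|
| Almost all capacity-approaching graphs from the configuration model [1] | $\Omega(n^2)$ |
| All capacity-approaching graphs, non-split [2] | $\Omega(\chi^2\ln^3\chi)$ |
| Best graphs, non-split, ML decoding (Theorem 1) | $\Theta(n\ln^3\chi+n\ln(n/P))$ |
| Graphs attaining the dispersion, non-split, ML decoding (Corollary 1) | $O(n\ln^3n)$ |

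*Table I. Area of direct implementations.*

Quadratic area is thus a property of the random ensemble, and is not forced by good code performance. We have not determined the least area when the Tanner graph must also be free of short cycles.

## Appendix A: Proof of Lemma 4

We use a first-moment count in the manner of Gallager [4]. Consider a word on the tile with weight $t$, where $1\le t\le\delta M$, that is nonzero on $j$ clusters. Then $j\le t\le2jm$. Given the long edges, the inner checks of those $j$ clusters are all satisfied with probability at most $2^{-bmj}$.

First suppose that $j\ge\gamma q$. There are at most $2^{2Mh_2(\delta)}\le2^{b\gamma M/2}$ words of weight at most $\delta M$. So the expected number of such words that satisfy the inner checks is at most $2^{-b\gamma M/2}$.

Now suppose that $j<\gamma q$, and put $y=40j/(bq)<b/8$. Reveal in turn the $4t$ edges of the second kind that leave the support. Call an edge *fresh* if it lands outside the $j$ clusters, on a check not hit before. The tile has at least $bM$ inner checks. So, given the past, an edge fails to be fresh with probability at most
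$$\frac{2jm+4t}{bM}\le\frac y4.$$
If the checks outside the $j$ clusters are satisfied, each is hit an even number of times. Then at least $2t$ edges are not fresh. This has probability at most $2^{4t}(y/4)^{2t}=y^{2t}\le y^jy^t$.

For this $j$, the expected number of words that satisfy the inner checks is therefore at most
$$\binom qj y^j\,2^{-bmj}\sum_t\binom{2jm}ty^t\le\Big(\frac{40e}b\Big)^j2^{-bmj}(1+y)^{2jm}\le\Big(\frac{40e}b\,2^{-bm/2}\Big)^j.$$
Sum over $j\ge1$ and add the first case. For large $m$, the total is at most $2^{-b\gamma m/4}$. ∎

## Appendix B: Proof of Lemma 5

We lay out all the chosen edges. Those that cancel modulo 2 can then be deleted.

*Clusters.* A cluster has at most $4m$ vertices and $4m^2$ short edges. Place its vertices side by side in one row. Each is a horizontal path of computational nodes, with one node for each incident edge and at least one node in all. A short edge rises from one end to its own horizontal track, and descends from that track to the other end. Each end of a long edge rises straight to the top of the cluster.

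The result is a box of height $O(m^2)$. Its width is $O(m^2)$ plus a constant times its number of long-edge ends. No wire crosses the path of a vertex, and all further wiring stays outside the boxes.

*Tiles.* The vertices of a tile choose at most $10M$ long edges, each ending in that tile or an adjacent one. So a tile contains $O(M)$ long-edge ends.

Arrange its $q$ boxes in at most $\lceil\sqrt q\rceil$ rows, with at most $\lceil\sqrt q\rceil$ boxes in each. Above each row, insert one horizontal track for each long-edge end in that row. Lead the end along this track to the right side of the tile. The tile now fits in a square of side $O(m^2\sqrt q+M)$, and its long-edge ends appear on the right side as ports at distinct heights.

*The array.* Place the tiles in an $L\times L$ array, with a vertical channel to the right of each column and a horizontal channel above each row. Label each long edge by two items: the coordinates modulo 3 of the tile that chose it, and its index among the choices of that tile. There are at most $90M$ labels. Give each label two tracks in every vertical channel and one track in every horizontal channel.

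An edge chosen in tile $u$ and ending in tile $u'$ is routed as follows. It runs from its first port to its first vertical track, and along that track to its horizontal track above $u$. It follows the horizontal track to its second vertical track, to the right of $u'$. It follows that track to the height of its second port, which it then enters.

Edges with different labels meet only at crossings. Edges with the same label stay in disjoint $3\times3$ groups of tiles. The total area is
$$L^2\cdot O(m^4q+M^2)=O\big(n(m^3+M)\big).\qquad∎$$

*Split nodes.* If vertex subcircuits may be crossed, replace each tile by a crossbar. Each of its at most $4M$ vertices receives one horizontal and one vertical line, joined at a node. After a constant dilation, each short edge is placed beside the crossing of its bit's vertical line and its check's horizontal line. Each long-edge end runs in its own row from the vertical line of its vertex to the right side. A tile then has side $O(M)$, and the same routing between tiles gives area $O(nM)=O(n\mu)$.

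## Appendix C: Proof of Lemma 6

The grid $\mathcal G$ contains at most $n^2$ rectangles. We show that each of the two conditions fails, for some rectangle, with probability at most $P/4$.

*The bound on $d$.* Let $\rho=\kappa/(8K_0)$. For $z\ge0$ we have $(1+z)^\rho\le1+z^\rho$. By (1) and (3),
$$\mathbb E\,2^{\rho d(B)}\le1+2^{-3\rho\kappa m/4+2K_0\rho^2m}=1+2^{-\rho\kappa m/2}.$$
Choose $K_1$ so large that $\ell^2(2^{-\rho\kappa m/2}+2^{-c_1m})\le1/4$ and $m\ge4/(\rho\zeta)$. A rectangle $Q$ with sides at most $\ell$ has at most $\ell^2$ tiles and $q\ell^2$ clusters. By independence and Lemma 4,
$$\mathbb E\,2^{\rho d(Q)}\le2e^{q/4}\le2^{2q}\le2^{\rho\zeta M/2}.$$
Markov's inequality gives $\Pr(d(Q)>\zeta M)\le2^{-\rho\zeta M/2}$. Since $M\ge K_2\ln(n/P)$, this is at most $P/(4n^2)$.

*The bound on $\xi$.* The tile sums $\xi(u)$ are independent and centered, and each has at most $2M$ terms. By (1),
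$$\Pr(|\xi(u)|>z)\le2\cdot2^{-z^2/(8K_0M)}\qquad(0\le z\le M).$$
In particular, $|\xi(u)|\le M$ for all $u$, except with probability at most $P/8$.

Let $Z_u$ be $\xi(u)\mathbf 1\{|\xi(u)|\le M\}$ minus its mean. By the Cauchy–Schwarz inequality, that mean has absolute value at most $K\sqrt M\,2^{-cM}\le1/n$. The $Z_u$ satisfy the hypothesis of Lemma 2 with $\sigma=K\sqrt M$, where this constant does not depend on $K_1$ or $K_2$.

Apply Lemma 2 with $y^2=5\ln(n/P)$ to every rectangle with sides at most $\ell$. Except with total probability $2n^2(P/n)^5\le P/8$, every subset $S$ of every such rectangle satisfies
$$\Big|\sum_{u\in S}Z_u\Big|\le K\sqrt{M\mu}\,|\partial S|\le\tfrac12\zeta M|\partial S|.$$
The last step uses $M\ge K_2\mu$ with $K_2$ large. When no truncation occurs, this sum differs from $\xi(S)$ by at most 1. Hence $|\xi(S)|\le\zeta M|\partial S|$. ∎
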